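# Streaming Algorithms for Fair and Personalized Summarization: Submodular Maximization with $m$ Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data summarization tasks ask for $k$ elements that are good for $m$ monotone submodular objectives at once. Offline, the smallest of the $m$ values can be maximized within a constant factor when $k$ is somewhat larger than $m$. We determine what is possible in a stream. For every fixed number $p$ of passes, the optimal approximation ratio with memory polynomial in $m$ and $k$ is $\Theta(m^{1/(p+1)})$. In particular, one pass gives ratio $(2+o(1))\sqrt m$, whereas dividing the budget among the objectives gives $O(m)$. We also determine the effect of larger memory up to a logarithmic factor, and show that a constant ratio requires memory exponential in $m$. Finally, we compute in one pass a summary of $O(mk\log k)$ elements that gives ratio $O(\sqrt m)$ for all nonnegative combinations of the objectives simultaneously. No summary of polynomial size is asymptotically better, even if it is computed offline.

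## I. Introduction

A summary of a large dataset usually serves more than one purpose. Sensors should be placed well for each of several scenarios [1], an information campaign should reach every group in a population [2], and a pool of articles should suit readers with different interests [3]. Each scenario, group or topic gives its own submodular utility function. Maximizing the sum of these functions can leave some of them at zero, so the standard formulation maximizes the smallest one.

When the dataset does not fit in memory, it has to be processed as a stream. For one objective this setting is well understood: a threshold rule achieves ratio $2+\epsilon$ in one pass [4], and the constant $2$ is optimal [5]. With many objectives there is a new difficulty. The end of the stream may determine which objectives are hard to satisfy, and by then most elements have been discarded. Offline algorithms find the right balance by returning to the data many times.

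In this paper, we determine the cost of this difficulty in terms of the number of objectives, the number of passes and the memory. Our algorithms are deterministic. The number of elements they store depends on neither the stream length nor the range of the function values. Our lower bounds hold for randomized algorithms with unlimited computation, even when all objectives are additive.

Section II gives the formulation and compares our results with earlier work. Section III contains the algorithms and the lower bound. Section IV derives two applications, and Section V concludes.

## II. Formulation and Main Results

### A. Problem Formulation

Let $V$ be a finite ground set and let $m\ge2$. Let $f_1,\dots,f_m:2^V\to[0,\infty)$ be monotone submodular functions with $f_i(\emptyset)=0$. Write $\Delta_i(e|S)=f_i(S\cup\{e\})-f_i(S)$. For $w\in[0,\infty)^m$, put
$$f_w=\sum_iw_if_i,\qquad \Delta_w=\sum_iw_i\Delta_i,\qquad \|w\|=\sum_iw_i .$$
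The *multi-objective submodular maximization* problem is
$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le k}\ \min_{1\le i\le m}f_i(S). \tag{1}$$
An algorithm has *ratio* $r\ge1$ if it returns a feasible set of value at least $\mathrm{OPT}/r$. A randomized algorithm must do so with probability at least $2/3$.

The elements arrive in an arbitrary order, which is the same in every pass. Our algorithms evaluate the functions only on stored elements and the current element, and we count the elements they store. The lower bounds count bits and place no restriction on evaluations. Logarithms are to base $2$ unless indicated.

A monotone submodular function $g$ with $g(\emptyset)=0$ is subadditive, and its truncations $\min\{g,c\}$ are monotone submodular. Its marginal gains $\Delta_g$ satisfy
$$g(O)\le g(S)+\sum_{o\in O}\Delta_g(o|S),\qquad \sum_{b\in B}\Delta_g(b\,|\,B\setminus\{b\})\le g(B). \tag{2}$$

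### B. Related Work and Main Results

Krause et al. [1] showed that Problem (1) has no finite ratio in polynomial time for unrestricted $m$, unless P = NP, and gave an algorithm that exceeds the budget. Chekuri, Vondrák and Zenklusen [6] obtained ratio $e/(e-1)+\epsilon$ for constant $m$. Udwani [7] extended this to $m=o(k/\log^3k)$, and Spaeh and Miyauchi [8] gave a scalable, asymptotically optimal algorithm. A private version is studied in [9]. These algorithms have repeated access to the whole dataset.

Existing streaming algorithms for fair summarization constrain the composition of the solution under a single objective [10]. Those for two-stage summarization optimize an average over a given list of functions [11]. Neither protects every objective. The best guarantee we know of for Problem (1) with a fixed number of passes is $O(m)$, obtained by running [4] on each objective with budget $\lfloor k/m\rfloor$.

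The closest work concerns streaming set cover on a universe of size $m$. Emek and Rosén [12] obtained the ratio $\Theta(\sqrt m)$ for one pass. Chakrabarti and Wirth [13] showed that $1/(p+1)$ is the right exponent for $p$ passes with near-linear memory. We use their plan of lowering a threshold from pass to pass and treating the remaining demands separately. Our lower bound adapts the reduction of [13] from pointer jumping [14], using general codes to cover the whole range of memory.

We also use the threshold rule and lazily maintained guesses of [4], and we treat separately an element that suffices on its own, as in [15]. Multiplicative weights were applied to Problem (1) in [7]. The potential in Section III-D is a smoothed Nash welfare, as in [16]. The way we use it is analogous to leverage-score filtering [17] and to local search for volumetric spanners [18].

Table I summarizes our results, which are proved in Theorems 3–5 and Corollary 1.

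**Table I. Approximation ratios.** Here $p$ is fixed, $Cm\log m\le k\le m^{O(1)}$ for a suitable constant $C$, and $\log(19m)\le\ell\le m$. Treating the objectives separately gives $O(m)$ in every row.

| Setting | Algorithm | Lower bound |
|---|---|---|
| One pass, polynomial memory | $(2+o(1))\sqrt m$ | $\Omega(\sqrt m)$ |
| $p$ passes, polynomial memory | $O(m^{1/(p+1)})$ | $\Omega(m^{1/(p+1)})$ |
| $p$ passes, memory $2^\ell m^{O(1)}$ | $O\big((\frac m\ell\log\frac{2m}\ell)^{1/(p+1)}\big)$ | $\Omega\big((\frac m\ell)^{1/(p+1)}\big)$ |
| One polynomial-size summary for all $f_w$ | $O(\sqrt m)$, in one pass | $\Omega(\sqrt m)$, even offline |

For the orders of growth in the first two rows, a budget linear in $m$ is enough. Remark 1 shows that some such assumption is necessary for one pass.

## III. Streaming Algorithms for Multiple Submodular Objectives

### A. Special Case: One Pass

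For a monotone submodular function $g$ with $g(\emptyset)=0$, a threshold $\theta>0$ and an integer $b\ge1$, the routine $\mathrm{SIEVE}(g,\theta,b)$ starts with an empty list $Y$. It appends an arriving element $e$ whenever $|Y|<b$ and $\Delta_g(e|Y)\ge\theta$.

**Lemma 1** (cf. [4]). *Every prefix $Y'$ of $Y$ has $g(Y')\ge\theta|Y'|$. If $|Y|<b$, then $g(Y)\ge g(O)-\theta|O|$ for every set $O$ of scanned elements.*

*Proof.* The first claim follows by adding marginal gains. If $|Y|<b$, every scanned element has gain less than $\theta$ with respect to $Y$, and (2) gives the second claim. ∎

We first assume that an attainable value $v>0$ is known. To remove this assumption later, we need the following interface.

An *$r$-procedure* takes $v$ as input and always returns at most $k-m$ elements. During its first pass it may be told to *drop* objectives. Let $I$ be the set of objectives that are never dropped. The output must have $f_i\ge v/r$ for all $i\in I$ whenever
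$$\text{some set $O$ of at most $k$ scanned elements has } f_i(O)\ge v\text{ for all }i\in I. \tag{3}$$

**Algorithm 1: One pass with $v$ known**

1. Set $r=1+\dfrac{2\sqrt m}{1-2m/k}$, $\gamma=v/r$, $\lambda=(v-\gamma)/k$ and $S=\emptyset$. At all times, $U$ denotes the set of undropped objectives with $f_i(S)<\gamma$.
2. Add an arriving element $e$ to $S$ if
   - (a) $f_i(S\cup\{e\})\ge\gamma$ for some $i\in U$, or
   - (b) $\sum_{i\in U}\Delta_i(e|S)\ge\lambda\sqrt m$.
3. In parallel, compute $Y_i=\mathrm{SIEVE}(f_i,\lambda,\lceil\gamma/\lambda\rceil)$ for each $i$.
4. Return $S\cup\bigcup_{i\in U}Y_i$ if $|U|\le\sqrt m$. Otherwise return $\emptyset$.

**Theorem 1.** *For $k>2m$, Algorithm 1 is a one-pass $r$-procedure that stores $O(k\sqrt m)$ elements.*

*Proof.* Let $U$ have its final value. Rule (a) applies at most $m-|U|$ times. Every other addition raises $\sum_i\min\{f_i(S),\gamma\}$ by at least $\lambda\sqrt m$, so there are at most $\sqrt m\,\gamma/\lambda$ such additions. Since $\gamma/\lambda=(k-2m)/(2\sqrt m)$, the storage bound follows, and the output has size at most
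$$m-|U|+\sqrt m\,\frac\gamma\lambda+|U|\Big(\frac\gamma\lambda+1\Big)\le m+2\sqrt m\,\frac\gamma\lambda=k-m .$$

Assume (3). During the pass, $U$ shrinks and $S$ grows. Hence at the end every scanned $e$ has $\sum_{i\in U}\Delta_i(e|S)<\lambda\sqrt m$. By (2),
$$|U|(v-\gamma)\le\sum_{i\in U}\big(f_i(O)-f_i(S)\big)\le k\lambda\sqrt m,$$
so $|U|\le\sqrt m$. For $i\in U$, Lemma 1 gives $f_i(Y_i)\ge\min\{\gamma,v-k\lambda\}=\gamma$. The other objectives in $I$ already reach $\gamma$ on $S$. ∎

### B. General Case: Multiple Passes and Larger Memory

Additional passes reduce the number of unsatisfied objectives. Additional memory lets us satisfy the remaining ones in groups. Both steps use the following notion.

A set $X$ is *$(\lambda,\gamma)$-rich for $I$* if the following holds. For every nonzero $w\ge0$ supported on $I$, and every $S$ with $f_i(S)<\gamma$ on the support of $w$, some $e\in X$ has $\Delta_w(e|S)\ge\lambda\|w\|$.

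**Algorithm 2: PROGRESS**$(I,\lambda,\gamma,\rho,p)$

1. Let $m_0$ be the initial size of $I$. Set $\delta=\gamma/p$, $\phi_j=m_0(2\rho)^{-j}$ and $S=\emptyset$. Dropped objectives are removed from $I$.
2. At all times, let $w_i=2^{-\lfloor f_i(S)/\delta\rfloor}$ if $i\in I$ and $f_i(S)<\gamma$. Otherwise let $w_i=0$.
3. In pass $j=1,\dots,p$, add an arriving element $e$ to $S$ if
   - (a) $\Delta_i(e|S)\ge\delta$ for some $i$ with $w_i>0$, or
   - (b) $\Delta_w(e|S)\ge\lambda\phi_j$.
4. Abort if $\|w\|>\phi_j$ at the end of pass $j$. After pass $p$, return $S$.

**Lemma 2.** *Algorithm 2 always has $|S|\le pm_0+8\rho\gamma/\lambda$. If the scanned set is $(\lambda,\gamma)$-rich for the final set $I$, then the algorithm does not abort, and at most $m_0/(2\rho^p)$ objectives in $I$ end with $f_i(S)<\gamma$.*

*Proof.* Call $\lfloor f_i(S)/\delta\rfloor$ the *level* of $i$. An objective of positive weight has level at most $p-1$. Rule (a) raises such a level, so it applies at most $pm_0$ times.

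Consider the additions in pass $j$ to which (a) does not apply. Those made while $i$ has positive weight and a given level increase $f_i$ by less than $2\delta$ in total. The weight halves with each level. Hence the sum of $\Delta_w(e|S)$ over these additions is at most $4\delta$ times the value of $\|w\|$ at the start of the pass, which is at most $\phi_{j-1}$. Their number is therefore at most
$$\frac{4\delta\phi_{j-1}}{\lambda\phi_j}=\frac{8\rho\delta}\lambda .$$
Summing over the passes proves the size bound.

Now take $w$ and $S$ at the end of pass $j$, and suppose $w\ne0$. Richness gives an element $e$ with $\Delta_w(e|S)\ge\lambda\|w\|>0$. This element is not in $S$, so it was rejected in pass $j$. Weights and marginal gains never increase, so $\Delta_w(e|S)<\lambda\phi_j$. Thus $\|w\|<\phi_j$.

Finally, every unsatisfied objective has weight at least $2^{1-p}$. At most $2^{p-1}\phi_p=m_0/(2\rho^p)$ of them remain. ∎

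Algorithm 2 can also be run on stored elements, without reading the stream again.

**Lemma 3.** *If $X$ is $(\lambda,\gamma)$-rich for $T\ne\emptyset$, we can find in polynomial time a set $S\subseteq X$ with $f_i(S)\ge\gamma$ for all $i\in T$ and*
$$|S|\le|T|\log(2|T|)+16\gamma/\lambda .$$

*Proof.* Apply Lemma 2 on $X$ with $I=T$, $\rho=2$ and $p=\lfloor\log(2|T|)\rfloor$. The number of unsatisfied objectives is less than one. ∎

Fix an integer $1\le t\le m$. Let $W_t$ be the set of nonnegative integer vectors $u\in\mathbb Z^m$ with at most $t$ nonzero coordinates and $t\le\|u\|\le2t$. Then
$$|W_t|\le\binom mt\binom{3t}t\le(19m/t)^t .$$

**Algorithm 3: $p$ passes with $v$ known**

1. Set $\rho=(m/t)^{1/(p+1)}$, $\gamma=v/(288\rho)$ and $\lambda=v/(2k)$.
2. Compute $S=\mathrm{PROGRESS}(\{1,\dots,m\},\lambda,\gamma,\rho,p)$.
3. During the first pass, also compute $Y_u=\mathrm{SIEVE}(f_u,\lambda\|u\|,\lceil2\gamma/\lambda\rceil)$ for all $u\in W_t$. Let $X=\bigcup_uY_u$.
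4. Split the undropped objectives with $f_i(S)<\gamma$ into as few groups of size at most $t$ as possible. For each group, run the method of Lemma 3 on $X$ with parameters $(\lambda/4,\gamma)$.
5. Return the union of $S$ and the sets from Step 4. Return $\emptyset$ instead if a call aborted or the union has more than $k-m$ elements.

**Lemma 4.** *Under (3), the set $X$ is $(\lambda/4,\gamma)$-rich for every $T\subseteq I$ with $|T|\le t$.*

*Proof.* Take $w$ and $S$ as in the definition of richness, and put $u_i=\lfloor2tw_i/\|w\|\rfloor$. Then $u\in W_t$, its support lies in that of $w$, and $w\ge\frac{\|w\|}{2t}u$. Lemma 1 gives
$$f_u(Y_u)\ge\min\{2\gamma,\ v-k\lambda\}\,\|u\|=2\gamma\|u\|\ge2f_u(S).$$
By (2) and Lemma 1,
$$\sum_{e\in Y_u}\Delta_u(e|S)\ge\tfrac12f_u(Y_u)\ge\tfrac12\lambda t\,|Y_u| .$$
Some $e\in Y_u$ therefore has $\Delta_u(e|S)\ge\lambda t/2$, and hence $\Delta_w(e|S)\ge\lambda\|w\|/4$. ∎

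**Theorem 2.** *For $k\ge m(2p+3+\log t)$, Algorithm 3 is a $p$-pass $288\rho$-procedure that stores $O(k(19m/t)^t)$ elements.*

*Proof.* Suppose Step 2 does not abort. Then at most $m/(2\rho^p)=\rho t/2$ objectives remain. This number is at most $m/2$, and the objectives form at most $\lceil\rho/2\rceil\le\rho$ groups. We have $\rho\gamma/\lambda=k/144$. By the size bounds in Lemmas 2 and 3, the union in Step 5 has size at most
$$pm+\frac m2\log(2t)+(8+64)\frac{\rho\gamma}\lambda=pm+\frac m2\log(2t)+\frac k2\le k-m .$$
These size bounds do not need richness, and each $Y_u$ has at most $k$ elements. This gives the storage bound.

Under (3), inequality (2) shows that $O$ is $(\lambda,\gamma)$-rich for $I$, because $(v-\gamma)/k\ge\lambda$. By Lemmas 2–4, no call aborts and every objective in $I$ reaches $\gamma$. ∎

It remains to remove the knowledge of $v$. The objectives may have very different scales, and the smallest scale may jump at the end of the stream. We therefore keep a separate window of guesses for each objective.

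**Algorithm 4: $v$ unknown**

1. Fix an $r$-procedure and $0<\epsilon\le1$. For each $i$, maintain the largest singleton value $\mu_i$ seen so far and an element attaining it. Let $Z$ be the set of these elements.
2. Call $v\in\{(1+\epsilon)^j:j\in\mathbb Z\}$ *live* if $\epsilon v/k\le\mu_i<v$ for some $i$.
3. When $e$ arrives in the first pass:
   - update all $\mu_i$;
   - delete the copies of the procedure whose guesses are not live;
   - start a fresh copy for each live guess that has none;
   - in the copy for $v$, drop every objective with $\mu_i\ge v$, and then process $e$.
4. In later passes, each surviving copy scans the stream from its own starting position.
5. Return the best of $Z$ and the sets $Z\cup S_v$, where $S_v$ is the output of the copy for $v$.

**Lemma 5.** *Algorithm 4 has ratio $(1+\epsilon)^2r$ and keeps $O(\epsilon^{-1}m\log(k/\epsilon))$ copies at a time.*

*Proof.* Each live guess lies in one of the $m$ intervals $(\mu_i,k\mu_i/\epsilon]$, which bounds the number of copies. Every candidate output has at most $k$ elements.

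Suppose $\mathrm{OPT}>0$, and take the guess $v$ with
$$\mathrm{OPT}/(1+\epsilon)^2<v\le\mathrm{OPT}/(1+\epsilon).$$
Let $I$ be the set of objectives with $\mu_i<v$ at the end of the pass. All other objectives have $f_i(Z)\ge v$, so we may assume $I\ne\emptyset$. Since $\mu_i\ge\mathrm{OPT}/k\ge\epsilon v/k$ for every $i$, the guess $v$ is live at the end.

Just before its surviving copy was started, $v$ was not live. Thus every earlier element has $f_i(\{e\})<\epsilon v/k$ for all $i\in I$. Removing the earlier elements from an optimal solution leaves value at least $\mathrm{OPT}-\epsilon v\ge v$ for each $i\in I$. Hence (3) holds for this copy, and $Z\cup S_v$ has value at least $v/r$. ∎

Combining Lemma 5 with Theorem 1, and with Theorem 2 for $\epsilon=1$, gives the final guarantees.

**Theorem 3.** *Problem (1) has the following deterministic algorithms.*

- *For $k>2m$ and $0<\epsilon\le1$, one pass gives ratio $(1+\epsilon)^2\big(1+\frac{2\sqrt m}{1-2m/k}\big)$ with $O(\epsilon^{-1}m^{3/2}k\log(k/\epsilon))$ stored elements.*
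- *For integers $p\ge1$, $1\le t\le m$ and $k\ge m(2p+3+\log t)$, $p$ passes give ratio $1152\,(m/t)^{1/(p+1)}$ with $O((19m/t)^t\,mk\log k)$ stored elements.*

The second row of Table I is the case $t=1$. For the third row, take $t=\max\{1,\lfloor c\ell/\log(2m/\ell)\rfloor\}$ with a small absolute constant $c>0$, so that $(19m/t)^t\le2^\ell$.

### C. Lower Bound

We use *pointer jumping* on a complete $N$-ary tree of depth $p$. Each internal node holds a pointer to one of its children, and each leaf holds a bit. There are $p+1$ players, one for each depth, and each knows only the data at that depth. In a round, the players write on a common blackboard in order, from the leaf player to the root player. They must output the bit reached by following the pointers from the root.

**Fact 1** ([14], in the form used in [13]). *There is an absolute constant $c_0>0$ such that every randomized $p$-round protocol for this problem with error at most $1/3$ communicates at least $c_0N/(p+1)^2$ bits.*

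Write $[s]=\{1,\dots,s\}$.

**Lemma 6.** *Let $\mathcal C\subseteq[q]^s$ consist of $N\ge2$ words, any two of which agree in at most $a\ge1$ positions. Let $m\ge sq^p$ and $k\ge p+1$. Every randomized $p$-pass algorithm with ratio $r<\frac{s}{2(p+1)a}$ uses at least $c_0N/(p+1)^4$ bits, even for additive objectives.*

*Proof.* Index the objectives by $[s]\times[q]^p$, duplicating objectives if necessary to reach $m$. Identify the tree nodes of depth $j$ with the sequences $z=(c_1,\dots,c_j)\in\mathcal C^j$, and put
$$A_z=\{(x,y)\in[s]\times[q]^p:\ y_l=c_l(x)\text{ for all }l\le j\}.$$
An element of *type* $A$ adds $1$ to each objective in $A$ and $0$ to the others.

The players form a stream in their speaking order. An internal node $z$ pointing to $z'$ contributes $k$ elements of type $A_z\setminus A_{z'}$. A leaf $z$ with bit $1$ contributes $k$ elements of type $A_z$. The name of an element consists of its node, its pointer if any, and its copy number. Thus all players can evaluate the objectives without knowing the input.

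Let $z^*$ be the leaf reached from the root.

*Case 1: its bit is $1$.* The $p+1$ types on the path to $z^*$ partition the objectives. Taking equally many elements of each type gives
$$\mathrm{OPT}\ge\Big\lfloor\frac k{p+1}\Big\rfloor\ge\frac k{2(p+1)} .$$

*Case 2: its bit is $0$.* The set $A_{z^*}$ contains $s$ objectives. The types contributed by its ancestors are disjoint from it. A node $z$ off the path differs from $z^*$ in some codeword, so $|A_z\cap A_{z^*}|\le a$. Every element of the stream therefore adds at most $a$ to the sum of these $s$ objectives. Hence $\mathrm{OPT}\le ka/s$.

Since $k/(2(p+1)r)>ka/s$, the value of the algorithm's output distinguishes the cases. The players simulate a pass in one round by writing the memory state in turn. An algorithm with $M$ bits thus gives a protocol with at most $p(p+1)M$ bits, and Fact 1 applies. ∎

**Theorem 4.** *Let $k\ge p+1$. Consider a randomized $p$-pass algorithm for Problem (1) with ratio $r$ and $M\ge2$ bits of memory.*

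- *If $p$ and the integer $c\ge1$ are fixed, $m$ is sufficiently large and $M\le m^c$, then*
$$r\ge\frac{m^{1/(p+1)}}{4c(p+1)^2}.$$
- *In general,*
$$r=\Omega\bigg(\frac1p\Big(\frac m{\log(pM)}\Big)^{1/(p+1)}\bigg).$$

*Proof.* For the first claim, choose a prime $q$ between $m^{1/(p+1)}/2$ and $m^{1/(p+1)}$. Put $s=q$ and $a=c(p+1)$, so that $a<q$ for large $m$. Let $\mathcal C$ consist of the value tables of the polynomials of degree at most $a$ over $\mathbb F_q$. Two such tables agree in at most $a$ positions, and
$$N=q^{a+1}\ge q\,m^c/2^{c(p+1)} .$$
This exceeds $(p+1)^4M/c_0$ for large $m$, so Lemma 6 gives the claim.

For the second claim, choose a positive integer $\ell=O(\log(pM))$ with $2^{3\ell}>(p+1)^4M/c_0$. Put $q=\lfloor(m/\ell)^{1/(p+1)}\rfloor$ and $s=q\ell$. If $q\le6$, the claim follows from $r\ge1$.

Otherwise, draw $N=2^{3\ell}$ independent uniform words from $[q]^s$. The number of agreements between two words is binomial with mean $\ell$. It is at least $6\ell$ with probability at most $(e/6)^{6\ell}\le2^{-6\ell}$. By a union bound, some choice has fewer than $6\ell<s$ agreements in every pair. Lemma 6 with $a=6\ell$ gives $r\ge q/(12(p+1))$. ∎

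An element of these instances has a name of $O(p\log N+\log k)$ bits. Counting stored elements instead of bits therefore does not change Table I.

Theorems 3 and 4 also describe the cost of a constant ratio, for budgets as in Table I. With a fixed number of passes, memory $2^{\Theta(m)}$ is necessary and sufficient. With polynomial memory, $O(\log m)$ passes suffice and $\Omega(\log m/\log\log m)$ are necessary.

**Remark 1.** If $2\le k\le m/2$, any finite ratio in one pass requires $2^{\Omega(m)}$ bits. Give each of $k-2$ objectives a single element that serves only that objective. On the other $h=m-k+2$ objectives, stream an unknown family of types of size $\lfloor(h-1)/2\rfloor$. Then stream the complement, within these $h$ objectives, of a set $T$ of that size. We have $\mathrm{OPT}>0$ exactly when $T$ belongs to the family. Deciding this is the case $p=1$ of Fact 1, with $N=2^{\Omega(m)}$.

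### D. Problems with Weights Revealed after the Stream

So far, the relative importance of the objectives was known in advance. We now construct one summary that serves all weight vectors. Throughout this subsection, $k\ge m\log(2m)$. We write $\mathrm{OPT}_i=\max_{|S|\le k}f_i(S)$.

The first part of the summary treats each objective separately. For each $i$, keep a best singleton, of value $\mu_i$. Also keep $\mathrm{SIEVE}(f_i,\theta,k)$ for every integer power of two $\theta\ge\mu_i/(4k)$. Lists with $\theta>\mu_i$ are empty and need no storage, and a list that is discarded is never needed again. This takes $O(k\log k)$ elements per objective.

**Lemma 7.** *At any time, let $O$ be a set of at most $k$ elements seen so far. Then the stored singleton or a prefix of a stored list gives a set $Y$ with $|Y|\le|O|$ and $f_i(Y)\ge f_i(O)/4$.*

*Proof.* Assume $f_i(O)>0$ and let $b=|O|$. Choose a power of two $\theta$ with $f_i(O)/(4b)<\theta\le f_i(O)/(2b)$. If $\theta<\mu_i/(4k)$, then $f_i(O)<\mu_i$ and the singleton suffices. Otherwise, take the first $b$ elements of the list for $\theta$, or the whole list if it is shorter, and apply Lemma 1. ∎

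Let $\alpha_i(\tau)$ be the largest $f_i$-value attained by any of these lists or singletons up to stream position $\tau$, with $\alpha_i(0)=0$. It is nondecreasing. By Lemma 7, it lies between one quarter of the best value of $k$ elements among the first $\tau$ and that best value itself.

Call $\tau$ a *breakpoint* of $i$ if $\lfloor\log_m\alpha_i\rfloor$ increases at $\tau$, where $\log_m0=-\infty$. A breakpoint is *retained* while it is one of the last two breakpoints of some objective.

The second part of the summary runs the following algorithm for every retained breakpoint $\tau$ and every power of two $K\in[2m,2k]$. A run is deleted when its breakpoint is no longer retained.

**Algorithm 5: SWAP**$(\tau,K)$

1. For each $i$ with $\alpha_i(\tau)>0$, define
$$h_i(B)=\frac{\alpha_i(\tau)}m+\min\{f_i(B),\,4m^2\alpha_i(\tau)\}.$$
The sums below range over these objectives. Set $B=H=\emptyset$.
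2. For each element $e$ from position $\tau$ onward, add $e$ to both $B$ and $H$ if
$$\sum_i\min\Big\{1,\ \frac{h_i(B\cup\{e\})-h_i(B)}{h_i(B)}\Big\}\ge\frac{4m}K .$$
3. Whenever $|B|>K$, remove from $B$ an element $b$ minimizing
$$\sum_i\frac{h_i(B)-h_i(B\setminus\{b\})}{h_i(B)} .$$
The element stays in $H$.

**Lemma 8.** *Algorithm 5 has $|H|\le\frac32K\log(2m)$. For each scanned element $e$, there are a set $B_e\subseteq H$ with $|B_e|\le K$ and a set $E_e$ of at most $4\sqrt m$ objectives such that*
$$h_i(B_e\cup\{e\})-h_i(B_e)\le\frac{\sqrt m}K\,h_i(B_e) \tag{4}$$
*for every $i\notin E_e$ with $\alpha_i(\tau)>0$.*

*Proof.* Consider the potential $\sum_i\log h_i(B)$. Since $\log(1+x)\ge\min\{1,x\}$ for $x\ge0$, an addition raises it by at least $4m/K$.

By (2), the minimum in Step 3 is at most $m/(K+1)\le1/2$. Since $-\log(1-x)\le2x$ on $[0,1/2]$, a removal lowers the potential by at most $2m/K$. There is at most one removal per addition. The potential ranges over an interval of length at most $m\log(1+4m^3)\le3m\log(2m)$, and the bound on $|H|$ follows.

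If $e$ was added, take $B_e=\{e\}$ and $E_e=\emptyset$. Otherwise, let $B_e$ be the set $B$ when $e$ arrived, and let $E_e$ be the set of objectives violating (4). Each of these contributes at least $\sqrt m/K$ to a sum smaller than $4m/K$. ∎

Let $X$ be the set of all elements stored at the end of the stream. Objectives with $\mathrm{OPT}_i=0$ vanish identically, and we omit them from the analysis.

For any other objective, let $\sigma_i$ be the final value of $\lfloor\log_m\alpha_i\rfloor$. Let $\pi_i$ be the first position at which $\alpha_i\ge m^{\sigma_i-1}$. This is one of the last two breakpoints of $i$, so its runs survive to the end. Since $m^{\sigma_i}\le\mathrm{OPT}_i<4m^{\sigma_i+1}$, we have
$$4m^2\alpha_i(\tau)\ge\mathrm{OPT}_i\quad\text{for all }\tau\ge\pi_i, \tag{5}$$
and, for every set $P$ of at most $k$ elements arriving before $\pi_i$,
$$f_i(P)\le4\alpha_i(\pi_i-1)\le4\,\mathrm{OPT}_i/m . \tag{6}$$

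The next lemma combines the guarantees of several runs.

**Lemma 9.** *Let $w\ge0$ and $|O|\le k$. Assign to each $o\in O$ a finally retained breakpoint $\tau(o)$ no later than its position, using at most $d$ distinct breakpoints. Then there are sets $E_o$ of at most $4\sqrt m$ objectives, and sets $H,B\subseteq X$ with*
$$|H|\le3d\,(2m+|O|)\log(2m),\qquad|B|\le|O|,$$
*such that the sets $R_i=\{o\in O:\pi_i\le\tau(o),\ i\notin E_o\}$ satisfy*
$$\sum_iw_if_i(R_i)\le f_w(H)+\sqrt m\,f_w(B)+\frac1{\sqrt m}\sum_iw_i\mathrm{OPT}_i . \tag{7}$$

*Proof.* Assume $O\ne\emptyset$. Let $K$ be the least power of two that is at least $\max\{2m,|O|\}$. Let $H$ be the union of the sets stored by the runs $\mathrm{SWAP}(\tau(o),K)$. Lemma 8 bounds $|H|$ and supplies $B_o$ and $E_o$ from the run assigned to $o$.

Put $\bar f_i=\min\{f_i,\mathrm{OPT}_i\}$. For $o\in R_i$, inequality (5) shows that the marginal gains of $\bar f_i$ are at most those of the function $h_i$ in the run assigned to $o$. Using (2), $B_o\subseteq H$ and (4), we get
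$$f_i(R_i)=\bar f_i(R_i)\le\bar f_i(H)+\sum_{o\in R_i}\Delta_{\bar f_i}(o|B_o)
\le f_i(H)+\frac{\sqrt m}K\sum_{o\in O}\Big(f_i(B_o)+\frac{\mathrm{OPT}_i}m\Big).$$

Choose the set $B_o$ with the largest $f_w$-value. Order its elements arbitrarily and record their successive marginal gains under $f_w$. Let $B$ consist of the $|O|$ elements with the largest gains, or of all elements if there are fewer. Submodularity gives $f_w(B)\ge(|O|/K)f_w(B_o)$. Multiplying the display by $w_i$ and summing over $i$ now proves (7), since $|O|\le K$. ∎

**Theorem 5.** *Let $k\ge m\log(2m)$. The summary $X$ has the following properties.*

- *It is computed deterministically in one pass, with $O(mk\log k)$ stored elements.*
- *For all $w\ge0$ simultaneously,*
$$\max_{O\subseteq V,\ |O|\le k}f_w(O)\le O(\sqrt m)\cdot\max_{Y\subseteq X,\ |Y|\le k}f_w(Y).$$

*Proof.* At most $2m$ breakpoints are retained at a time. By Lemma 8, the runs for one breakpoint store $O(k\log m)$ elements in total. Together with the single-objective lists, this gives the storage bound.

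Fix $w$ and a set $O$ with $|O|\le k$. Let $\Gamma$ be the maximum on the right-hand side. Subadditivity and Lemma 7 give
$$f_w(Y)\le\lceil|Y|/k\rceil\,\Gamma\quad\text{for }Y\subseteq X,\qquad w_i\mathrm{OPT}_i\le4\Gamma . \tag{8}$$

Number the objectives so that $\pi_1\le\pi_2\le\cdots$, and let $d=\lceil m^{1/4}\rceil$. For $o\in O$, let $n(o)$ be the number of objectives whose $\pi_i$ is no later than the position of $o$. Round $n(o)$ down to a multiple $n_1(o)$ of $d^3$, and also to a multiple $n_2(o)$ of $d^2$.

We cover the pairs $(o,i)$ by four classes. The *contribution* of a class is $\sum_iw_if_i(O_i)$, where $O_i$ is the set of elements paired with $i$ in that class. By monotonicity and subadditivity, it suffices to bound each contribution by $O(\sqrt m)\Gamma$.

*Class 1: $i>n(o)$.* Here $o$ arrives before $\pi_i$. By (6) and (8), the contribution is at most $16\Gamma$.

*Class 2: $i\le n_1(o)$, apart from exceptions.* Apply Lemma 9 to the elements with $n_1(o)>0$, taking $\tau(o)=\pi_{n_1(o)}$. At most $d$ breakpoints are used. The pairs with $i\in E_o$ are the exceptions, and they go to Class 4. We have
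$$|H|=O(dk\log m)=O(k\sqrt m),\qquad |B|\le k.$$
By (7) and (8), the contribution is $O(\sqrt m)\Gamma$.

*Class 3: $n_1(o)<i\le n_2(o)$, apart from exceptions.* For $0\le j<d$, put
$$O^j=\{o\in O:\ n_1(o)=jd^3<n_2(o)\},$$
and let $w^j$ be the restriction of $w$ to the indices $jd^3<i\le(j+1)d^3$. Every pair in this class has $o\in O^j$ and $i$ in this range for the same $j$. Apply Lemma 9 to $O^j$ and $w^j$, taking $\tau(o)=\pi_{n_2(o)}$. Again at most $d$ breakpoints are used, and the exceptions go to Class 4. Call the resulting sets $H^j$ and $B^j$.

The vectors $w^j$ have disjoint supports, so
$$\sum_jf_{w^j}(H^j)\le f_w\Big(\bigcup_jH^j\Big),\qquad\sum_jf_{w^j}(B^j)\le f_w\Big(\bigcup_jB^j\Big).$$
The sets $O^j$ are disjoint, so $|\bigcup_jB^j|\le k$. Since $k\ge m\log(2m)$, we also have
$$\Big|\bigcup_jH^j\Big|\le3d\,(2md+k)\log(2m)=O(k\sqrt m).$$
Summing (7) over $j$ and using (8) bounds the contribution by $O(\sqrt m)\Gamma$.

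*Class 4: $n_2(o)<i\le n(o)$, together with all exceptions.* Each $o$ occurs in at most $d^2+8\sqrt m\le12\sqrt m$ such pairs. Hence $\sum_i|O_i|\le12k\sqrt m$. Lemma 7 gives sets $Y_i\subseteq X$ with $|Y_i|\le|O_i|$ and $f_i(Y_i)\ge f_i(O_i)/4$. The contribution is at most
$$4f_w\Big(\bigcup_iY_i\Big)\le4\lceil12\sqrt m\rceil\,\Gamma .$$

Adding the four bounds completes the proof. ∎

## IV. Applications

We give two uses of the summary from Theorem 5. In both, the goal is specified only after the stream has ended.

### A. Personalized Recommendation

In the model of [3], the function $f_i$ measures how well a set of articles covers topic $i$. A reader with preference vector $w$ has utility $f_w$. A service that keeps a small pool of articles must choose the pool before it knows its future readers.

**Corollary 1.** *Let $k\ge m\log(2m)$. From a pool of $O(mk\log k)$ elements built in one pass, every later query $w\ge0$ can be answered in polynomial time with ratio $O(\sqrt m)$. For each fixed integer $c\ge1$, there are instances on which every pool of at most $m^c$ elements has ratio $\Omega(\sqrt m/c)$ for some $w$.*

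*Proof.* The greedy algorithm maximizes a monotone submodular function under a cardinality constraint with ratio $e/(e-1)$ [19]. Running it on $X$ gives the upper bound.

For the lower bound, take a prime $q\in[\sqrt m/2,\sqrt m]$ and index $q^2$ of the objectives by $\mathbb F_q^2$. For each polynomial of degree at most $2c$, create $k$ elements whose type is its graph. For large $m$ there are $q^{2c+1}>m^c$ graphs, so the pool contains no element of some type $A$. Let $w$ be the indicator vector of $A$. The optimum is $kq$, while any $k$ elements of the pool have value at most $2ck$. ∎

Families with small intersections were used in a similar way to prove lower bounds for sketches of valuation functions [20].

### B. Fair Summarization with Unknown Targets

Suppose $f_i$ is the utility of group $i$. The appropriate target for a group often depends on the whole dataset. For example, it may be a fraction of $\mathrm{OPT}_i$. The same summary handles all attainable targets.

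**Corollary 2.** *Let $k\ge2m\log(2m)$. Suppose targets $v_1,\dots,v_m\ge0$ are given after the stream, and some set of at most $k$ elements of $V$ meets all of them. Then we can find in polynomial time a set $S\subseteq X$ with $|S|\le k$ and $f_i(S)\ge v_i/O(\sqrt m)$ for every $i$.*

*Proof.* Ignore zero targets, and replace every other $f_i$ by $f_i/v_i$. Let $R=O(\sqrt m)$ be the ratio in Theorem 5. That theorem covers all weights, so it also applies to the rescaled objectives. For each $w$, some set of at most $k$ elements of $X$ therefore has value at least $\|w\|/R$.

By (2), the set $X$ is $(\lambda,\gamma)$-rich for these objectives with $\lambda=1/(2Rk)$ and $\gamma=1/(64R)$. Lemma 3 reaches $\gamma$ on all of them with at most $m\log(2m)+k/2\le k$ elements. ∎

Thus $X$ approximates the entire Pareto frontier. In particular, it contains an $O(\sqrt m)$-approximate solution for every welfare function that is monotone and homogeneous of degree one, including Nash welfare and all power means.

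## V. Conclusions

We showed that multi-objective submodular maximization with polynomial memory and a fixed number $p$ of passes has optimal ratio $\Theta(m^{1/(p+1)})$, and that a constant ratio takes memory exponential in $m$. We also showed that a single pass preserves all weighted objectives within $O(\sqrt m)$, which matches the best offline summaries of polynomial size up to a constant factor.

Our bounds do not determine the leading constant or the exact dependence on a growing number of passes. For memory between polynomial and exponential, they leave a factor of $(\log(2m/\ell))^{1/(p+1)}$.

## References

[1] A. Krause, H. B. McMahan, C. Guestrin, and A. Gupta, "Robust submodular observation selection," *JMLR*, 2008.

[2] A. Tsang, B. Wilder, E. Rice, M. Tambe, and Y. Zick, "Group-fairness in influence maximization," *IJCAI*, 2019.

[3] Y. Yue and C. Guestrin, "Linear submodular bandits and their application to diversified retrieval," *NIPS*, 2011.

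[4] A. Badanidiyuru, B. Mirzasoleiman, A. Karbasi, and A. Krause, "Streaming submodular maximization: Massive data summarization on the fly," *KDD*, 2014.

[5] M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen, "The one-way communication complexity of submodular maximization with applications to streaming and robustness," *STOC*, 2020.

[6] C. Chekuri, J. Vondrák, and R. Zenklusen, "Dependent randomized rounding via exchange properties of combinatorial structures," *FOCS*, 2010.

[7] R. Udwani, "Multi-objective maximization of monotone submodular functions with cardinality constraint," *NeurIPS*, 2018.

[8] F. Spaeh and A. Miyauchi, "An asymptotically optimal approximation algorithm for multiobjective submodular maximization at scale," *ICML*, 2025.

[9] T. Hou, Y. Wang, Y. Wang, C. Chen, M. Zhao, and F. Dang, "Multi-objective submodular maximization with differential privacy," arXiv:2606.05596, 2026.

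[10] M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos, and J. Tarnawski, "Fairness in streaming submodular maximization: Algorithms and hardness," *NeurIPS*, 2020.

[11] M. Mitrovic, E. Kazemi, M. Zadimoghaddam, and A. Karbasi, "Data summarization at scale: A two-stage submodular approach," *ICML*, 2018.

[12] Y. Emek and A. Rosén, "Semi-streaming set cover," *ICALP*, 2014.

[13] A. Chakrabarti and A. Wirth, "Incidence geometries and the pass complexity of semi-streaming set cover," *SODA*, 2016.

[14] A. Chakrabarti, G. Cormode, and A. McGregor, "Robust lower bounds for communication and stream computation," *STOC*, 2008.

[15] Q. Yu, E. L. Xu, and S. Cui, "Streaming algorithms for news and scientific literature recommendation: Submodular maximization with a $d$-knapsack constraint," arXiv:1603.05614, 2016.

[16] B. Fain, K. Munagala, and N. Shah, "Fair allocation of indivisible public goods," *EC*, 2018.

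[17] D. P. Woodruff and T. Yasuda, "High-dimensional geometric streaming in polynomial space," *FOCS*, 2022.

[18] A. Bhaskara, S. Mahabadi, and A. Vakilian, "Tight bounds for volumetric spanners and applications," *NeurIPS*, 2023.

[19] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, 1978.

[20] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan, and T. Roughgarden, "Sketching valuation functions," *SODA*, 2012.
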